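# The Fastest Ericson Transition for Symplectically Invariant Hamiltonians: A Sharp Bound from Spin Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-reversal invariant systems with odd spin, Ericson's law predicts that the four spin components of an off-diagonal scattering matrix element become independent circular Gaussians of equal variance. We determine how fast this can happen in the Heidelberg model without direct reactions. For arbitrary transmission coefficients, the total variation distance from every such Gaussian law is at least $((3/5)^{5/2}-o(1))/(2\pi\Xi)$ as the resonance overlap $\Xi$ grows. An explicit choice of couplings attains this constant. The obstruction is the spin polarization of the outgoing wave, which does not depend on the couplings of the two observed channels. For statistically equivalent channels, the bound holds for any Hamiltonian of this symmetry class. In that case the polarization is also stochastically strictly smaller than its Gaussian limit at every value of $\Xi$.

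## I. Introduction

Chaotic scattering of nuclei, of electrons in quantum dots and of classical waves has a common statistical description [1]. When the resonances overlap strongly, the scattering amplitudes become Gaussian, as Ericson predicted [2]. Köhnes, Che, Dietz and Guhr recently derived this transition in the unitary class [3]. Köhnes and Guhr then treated the symplectic [4] and orthogonal [5] classes. The symplectic analysis starts from the exact distribution of one spin component, found by Gluth and Guhr [6]. Its non-Gaussian correction is proportional to $(1-T_a-T_b)/\Xi$, which suggests that suitable couplings could make the transition faster than $1/\Xi$. We show that this is impossible when the four spin components are considered jointly.

Our tool is the spin polarization. It vanishes in a system with only two channels [7]. For ideal channels, second moments of spin currents were calculated in Refs. [8,9], and Ref. [9] estimated the mean square polarization by a ratio of averages. We need its distribution, and at non-ideal coupling.

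We have three aims. First, for equivalent channels and any Hamiltonian, we prove a one-sided bound on this distribution that holds at all $\Xi$, Eqs. (8) and (12). Second, for the Gaussian Symplectic Ensemble (GSE) with arbitrary channels, we derive the subleading order of all its even moments, Eq. (21). Third, we construct couplings that attain the resulting lower bound on the distance from the Gaussian, Eq. (24).

In the Heidelberg approach [10], $M\ge3$ spin-degenerate channels are coupled to a Hermitian self-dual Hamiltonian $H$ by quaternion real vectors $W_c$,

$$S_{ab}=\delta_{ab}-2\pi i\,W_a^\dagger\Big(E-H+i\pi\sum_cW_cW_c^\dagger\Big)^{-1}W_b. \tag{1}$$

Each $S_{ab}$ is a $2\times2$ matrix in spin space. For $H$ from the GSE, orthogonal $W_c$ and infinitely many levels, $S$ follows the Poisson kernel [11]. Up to channel phases, which play no role here, this means

$$S=-\gamma+\mathsf T^{1/2}(U^{-1}-\gamma)^{-1}\mathsf T^{1/2},\qquad \mathsf T=\operatorname{diag}(T_c\mathbb 1_2),\quad \gamma=(1-\mathsf T)^{1/2}. \tag{2}$$

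Here $U$ is drawn from the Circular Symplectic Ensemble (CSE), and $T_c\in(0,1]$ are the transmission coefficients. We call Eq. (2) the *GSE model* and write

$$\Theta=2\pi\Xi=\sum_cT_c,\qquad \overline T=\frac1\Theta\sum_cT_c^2\le1 .$$

We also consider ensembles with *equivalent channels*. By this we mean any random self-dual unitary $S$ that is almost surely not a multiple of the identity and whose law is invariant under $S\to VSV^\dagger$ for $V\in\mathrm{Sp}(M)$. Then $T=1-|\langle S_{cc}\rangle|^2$ and $\Theta=MT$. The invariance holds in Eq. (2) with equal $T_c$. It also holds in Eq. (1) for any fixed $H$ if the $W_c$ have independent centered Gaussian components of equal variance.

Fix $a\neq b$. Let $\mathcal G_v$ be the law of a $2\times2$ matrix of independent centered circular complex Gaussians of variance $v$. We measure the progress of the transition by

$$\Delta=\inf_{v>0}\ \sup_{\mathcal A}\big|\operatorname{Prob}(S_{ab}\in\mathcal A)-\mathcal G_v(\mathcal A)\big|. \tag{3}$$

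We do not use supersymmetry. For equivalent channels we condition on a phase rigidity. This idea was used by Pnini and Shapiro [12] and by Brouwer [13] for wave functions of spinless open billiards. For arbitrary channels we combine Ward identities of the CSE with Stein's method [14].

## II. Spin polarization in the $\beta=4$ case

The dual of a matrix is $A^R=JA^TJ^{-1}$, where $J$ is block diagonal with blocks $i\tau_2$ and the $\tau_j$ are the Pauli matrices. A matrix is quaternion real if $A^R=A^\dagger$. We identify the $2\times2$ matrix $q=\sum_\mu q_\mu e_\mu$, where $e_0=\mathbb 1_2$ and $e_j=i\tau_j$, with a vector in $\mathbb C^4$. Then

$$k\cdot q=\tfrac12\operatorname{tr}k^Rq,\qquad q\cdot q=\det q,\qquad |q|^2=\tfrac12\operatorname{tr}q^\dagger q .$$

A self-dual $2\times2$ matrix is a scalar.

Put $q=S_{ab}$. An unpolarized beam entering in channel $b$ leaves channel $a$ with spin density matrix $qq^\dagger/\operatorname{tr}qq^\dagger$. Its eigenvalues are $(1\pm P)/2$, where the polarization $P$ is given by

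$$P^2=1-|q\cdot q|^2/|q|^4 . \tag{4}$$

Under $\mathcal G_v$, the eigenvalues of $qq^\dagger$ have density proportional to $(\lambda_1-\lambda_2)^2e^{-(\lambda_1+\lambda_2)/v}$. Hence $P$ has density $3P^2$ on $[0,1]$ for every $v$.

We first remove the couplings of the observed channels. Let $B$ and $B'=B+\zeta WW^\dagger$ be invertible and self-dual, with $W$ a quaternion real vector. Then $g=W^\dagger B^{-1}W$ is a scalar, and the resolvent identity gives

$$W^\dagger B^{-1}=(1+\zeta g)\,W^\dagger B'^{-1},\qquad (1+\zeta g)^2=\det B'/\det B\neq0 . \tag{5}$$

The dual relation holds for $B^{-1}W$. Thus rescaling $W_a,W_b$ in Eq. (1), or changing $T_a,T_b$ in Eq. (2), multiplies $S_{ab}$ by a nonzero number. *It leaves $P$ unchanged in every realization.*

Now assume that $|S_{bb}|<1$ almost surely, and that the law of $S$ is invariant under $\mathrm{Sp}(M-1)$ rotations of the channels $c\ne b$. By unitarity and self-duality, the column $\psi=(S_{cb})_{c\neq b}$ satisfies

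$$\psi^\dagger\psi=R:=1-|S_{bb}|^2,\qquad \psi^R\psi=Q:=(S^2)_{bb}-S_{bb}^2 .$$

Both are scalars. We call $\rho=|Q|/R$ the phase rigidity.

Multiply $\psi$ by a phase that makes $Q$ nonnegative, and write $\psi=\psi_1+i\psi_2$ with quaternion real $\psi_j$. Separating the two equations into quaternion real and imaginary parts gives

$$\psi_1^\dagger\psi_2=0,\qquad \psi_1^\dagger\psi_1=R(1+\rho)/2,\qquad \psi_2^\dagger\psi_2=R(1-\rho)/2 .$$

In particular $\rho\le1$. Applying an independent Haar matrix of $\mathrm{Sp}(M-1)$ changes neither $\rho$ nor the law of $S$. Its row $a$ is a normalized Gaussian vector. Given $\rho$, the block $S_{ab}$ is therefore a nonzero scalar multiple of

$$\sqrt{1+\rho}\;g_1+i\sqrt{1-\rho}\;g_2, \tag{6}$$

with independent standard Gaussian vectors $g_1,g_2\in\mathbb R^4$.

For $\rho<1$, the vector (6) has density

$$(2\pi)^{-4}(1-\rho^2)^{-2}\exp\Big(-\frac{|q|^2-\rho\operatorname{Re}q\cdot q}{2(1-\rho^2)}\Big).$$

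Integrating over $|q|$, its direction has density $(1-\rho^2)^2(1-\rho\sqrt{1-P^2}\cos\phi)^{-4}$ relative to the uniform measure, where $\phi=\arg q\cdot q$. Under the uniform measure, $\phi$ is uniform and independent of $P$. The $\phi$-average of $(1-r\cos\phi)^{-4}$ is $(1+3r^2/2)(1-r^2)^{-7/2}$. With $\omega=1-\rho^2(1-p^2)$, the conditional density of $P$ at $p$ is thus

$$3p^2(1-\rho^2)^2\,\frac{5-3\omega}{2\omega^{7/2}} .$$

Its integral, as differentiation confirms, yields the exact distribution

$$\operatorname{Prob}(P\le p)=\Big\langle\frac{p^3}{\omega^{3/2}}\Big(1+\frac{3\rho^2(1-\rho^2)(1-p^2)}{2\omega}\Big)\Big\rangle,\qquad 0<p\le1. \tag{7}$$

The formula also covers $\rho=1$, where $P=0$. Since $\omega\le1$ and $\omega^{-3/2}\ge1+\frac32\rho^2(1-p^2)$, we obtain

$$\boxed{\ \operatorname{Prob}(P\le p)\ \ge\ p^3+3p^3(1-p^2)\,\langle\chi(\rho)\rangle,\qquad \chi(\rho)=\rho^2-\tfrac12\rho^4 .\ } \tag{8}$$

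The function $\chi$ is increasing on $[0,1]$ and satisfies $\chi\ge\rho^2/2$.

## III. Lower bound for arbitrary Hamiltonians

We now show that no ensemble with equivalent channels can suppress $\rho$. In this section $c$ and $C$ denote positive absolute constants.

A self-dual unitary matrix is diagonalized by $\mathrm{Sp}(M)$, with doubly degenerate eigenvalues $z_1,\dots,z_M$. We condition on them and denote the conditional average by $\langle\cdot\rangle_z$. By invariance, $(S^k)_{bb}=\sum_jw_jz_j^k$, where the weights are the squared moduli of a uniform quaternion unit vector. Their density on the simplex is proportional to $\prod_j w_j$. The $z_j$ are not all equal, so $R>0$ almost surely and Sec. II applies.

Write $A=2M$, $[f]=M^{-1}\sum_jf_j$ and $w(f)=\sum_jw_jf_j$. For $[f]=[g]=[h]=0$, the moments of this Dirichlet distribution are

$$\langle w(f)w(g)\rangle_z=\frac{[fg]}{A+1},\qquad \langle w(f)w(g)w(h)\rangle_z=\frac{2[fgh]}{(A+1)(A+2)} .$$

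Set

$$m=[z],\quad x_j=z_j-m,\quad t=[|x|^2]=1-|m|^2,\quad \nu=[x^2],\quad L=At .$$

Then $Q=Y-w(x)^2$ with $Y=w(x^2)$, and $R\le R':=w(|x|^2)$. The moment formulas give

$$\langle|Y|^2\rangle_z=\frac{A|\nu|^2+[|x|^4]}{A+1},\qquad \langle w(x)^2\,\overline Y\rangle_z=\frac{A|\nu|^2+2[|x|^4]}{(A+1)(A+2)} .$$

Hence $\langle Q\overline Y\rangle_z\ge\frac A{A+2}\langle|Y|^2\rangle_z$. By the Cauchy–Schwarz inequality,

$$\varepsilon^2:=\frac{\langle|Q|^2\rangle_z}{t^2}\ \ge\ \frac{A^3}{(A+1)(A+2)^2}\cdot\frac{A^2|\nu|^2+A[|x|^4]}{L^2}. \tag{9}$$

Unitarity enters through $|x_j|^2=t-2\operatorname{Re}(\overline m x_j)$. Squaring and averaging gives

$$[|x|^4]=t(2-t)+2\operatorname{Re}(\overline m^2\nu)\ \ge\ t(2-t)-2|\nu| .$$

The last numerator in Eq. (9) is therefore at least $L(2-t)-1$. It is also at least $\min(L^2/16,L/2)$, as one sees by distinguishing $A|\nu|\ge L/4$ from $A|\nu|<L/4$. Since $A\ge L$,

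$$\varepsilon^2\ge\frac c{1+L},\qquad \varepsilon^2\ge\frac{2-t-o(1)}L\quad(L\to\infty). \tag{10}$$

We next transfer these bounds to $\chi$. For a log-concave probability measure in any dimension, the $L^4$ norm of a polynomial of degree at most two is bounded by an absolute constant times its $L^2$ norm [15]. The law of $w$ is log-concave. Thus $\xi=|Q|/\langle|Q|^2\rangle_z^{1/2}$ satisfies $\langle\xi^2\rangle_z=1$ and $\langle\xi^4\rangle_z\le C$. Moreover,

$$\rho\ge\varepsilon\,\xi\,t/R',\qquad \langle R'/t\rangle_z=1,\qquad \operatorname{Var}_z(R'/t)\le4/L .$$

By the Paley–Zygmund and Markov inequalities, the event $\{\xi^2\ge\frac12,\ R'\le8Ct\}$ has probability at least $1/(8C)$. Hence $\langle\chi\rangle_z\ge c\,\varepsilon^2$.

For large $L$, use instead the event $\{\xi\le L^{1/4},\ R'\le(1+L^{-1/4})t\}$. Its complement has probability $O(L^{-1/2})$, so it contributes $O(L^{-1/4})$ to $\langle\xi^2\rangle_z$. On the event, monotonicity gives $\chi(\rho)\ge(1-o(1))\min(\varepsilon^2,2/L)\,\xi^2$. With Eq. (10), we find

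$$\langle\chi\rangle_z\ge\frac c{1+L},\qquad \langle\chi\rangle_z\ge(1-o(1))\Big(\frac2L-\frac1A\Big)\quad(L\to\infty). \tag{11}$$

It remains to average over the eigenvalues. Since $\langle m\rangle=\langle S_{cc}\rangle$, we have $\langle L\rangle\le2\Theta$. Jensen's inequality handles the first bound.

For the second, fix $\eta>0$ and choose $L_0$ such that the prefactor in Eq. (11) is at least $1-\eta$ for $L\ge L_0$. Replacing $2/L$ by its tangent at $L=2\Theta$ gives

$$\langle\chi\rangle_z\ge(1-\eta)\Big(\frac2\Theta-\frac L{2\Theta^2}-\frac1A\Big).$$

Once $2/\Theta\le c/(1+L_0)$, this also holds for $L<L_0$, by the first bound. Averaging, we arrive at

$$\boxed{\ \langle\chi\rangle\ge\frac{c}{1+\Theta}\ \text{ for all }\Theta,\qquad \langle\chi\rangle\ge\frac{2-T-o(1)}{2\Theta}\ \text{ as }\Theta\to\infty,\ } \tag{12}$$

uniformly over all ensembles with equivalent channels.

Equations (8) and (12) are our first main result. They imply $\operatorname{Prob}(P\le p)>p^3$ for all $0<p<1$. In particular, the mean polarization is always below the Gaussian value $3/4$. Choosing $p^2=3/5$ gives

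$$\Delta\ge\frac{\kappa\,(2-T)-o(1)}{\Theta},\qquad \kappa=(3/5)^{5/2}\approx0.279 . \tag{13}$$

By Eq. (5), these statements survive any change of the couplings of $a$ and $b$, with $T$ and $\Theta$ referring to the original ensemble.

## IV. Derivation of the subleading order for arbitrary channels

Inequivalent channels break the rotation invariance, so we now use the GSE model (2). By Eq. (5) we may set $T_a=T_b=1$. This changes $\Theta$ by at most $2$ and $\overline T$ by $O(1/\Theta)$. All estimates below are uniform in $M$ and the $T_c$.

### Ward identity

Put $F=S+\gamma$ and $K=\mathsf T+F\gamma=1+S\gamma$. Both have operator norm at most $2$. Unitarity reads $F^\dagger F=\mathsf T+\gamma F+F^\dagger\gamma$, and invariance under $U\to e^{i\phi}U$ gives $\langle F\rangle=0$. Therefore

$$\Lambda:=\operatorname{Re}\operatorname{tr}K=\Theta+\tfrac12\operatorname{tr}F^\dagger F\ge\Theta,\qquad \langle\Lambda\rangle=2\Theta .$$

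The Hilbert–Schmidt norms of $F$ and $K$ are $O(\sqrt\Lambda)$.

For anti-Hermitian $X$, the CSE is invariant under the flow $\dot U=X_0U+UX_0^R$ with $X_0=\mathsf T^{1/2}X\mathsf T^{1/2}$. The derivative $D_X$ along this flow is

$$D_XF=KXF+FX^RK^R,\qquad D_XF^\dagger=-F^\dagger XK^\dagger-(K^\dagger)^RX^RF^\dagger .$$

We extend $D_X$ complex linearly to all $X$, and then let $X$ depend on $U$. With the matrix units $E_{ij}$, invariance gives

$$\big\langle h\operatorname{div}X+D_Xh\big\rangle=0,\qquad \operatorname{div}X=\sum_{ij}D_{E_{ij}}X_{ij}, \tag{14}$$

for every Lipschitz function $h$ of $U$. Divergences are evaluated with the rules

$$\sum_{ij}(AE_{ij}B)_{ij}=\operatorname{tr}A\operatorname{tr}B,\qquad \sum_{ij}(AE_{ij}^RB)_{ij}=-\operatorname{tr}AB^R .$$

### Moment bounds

Let $w=\operatorname{tr}(FA_1\cdots FA_k)$, with constant matrices $A_j$ of norm at most one. We claim that, in every fixed moment,

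$$w=O(1),\qquad\text{and}\qquad w=O(\Theta^{-1/2})\ \text{ if }\operatorname{rank}A_k\le2 . \tag{15}$$

Take $X=FA_1\cdots FA_k$ and $w_j=\operatorname{tr}(FA_j\cdots FA_k)$. Then

$$\operatorname{div}X=w\operatorname{tr}K+\sum_{j=2}^kw_j\operatorname{tr}(FA_1\cdots FA_{j-1}K)+\mathcal R ,$$

where $\mathcal R$ collects the terms from the second rule. The coefficients of the $w_j$ are $O(\Lambda)$. Each of $\mathcal R$, $D_Xw$ and $D_X\overline w$ is a sum of boundedly many single traces. Every such trace contains factors $F$, $K$ and $A_k$, up to duals and adjoints. These quantities are thus $O(\Lambda)$ in general, and $O(1)\le O(\Lambda/\Theta)$ if $\operatorname{rank}A_k\le2$.

Insert $h=\overline w|w|^{2r-2}$ in Eq. (14) and take the real part. Let $\widetilde w=w$ in the general case and $\widetilde w=\sqrt\Theta\,w$ in the low-rank case, and define $\widetilde w_j$ likewise. In both cases,

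$$\big\langle\Lambda|\widetilde w|^{2r}\big\rangle\le C_{k,r}\Big\langle\Lambda\Big(1+\sum_{j\ge2}|\widetilde w_j|\Big)|\widetilde w|^{2r-1}+\Lambda|\widetilde w|^{2r-2}\Big\rangle .$$

Young's inequality and induction on $k$ bound all moments of $\widetilde w$ under the probability weight $\Lambda/2\Theta$. This weight is at least $1/2$, which proves Eq. (15). From now on, $O(\cdot)$ for a random quantity refers to every fixed moment.

### Equation for the spin block

By Eq. (15), the quantities

$$Z=2\sqrt\Theta\,S_{ab},\quad y=2\sqrt\Theta\,(KF)_{ab},\quad \zeta_a=2\sqrt\Theta\,F_{aa},\quad \zeta_b=2\sqrt\Theta\,(KF)_{bb},\quad \tau=\operatorname{tr}F\gamma$$

are all $O(1)$. On the channels $a,b$, the matrix $KF$ agrees with the self-dual matrix $F+F\gamma F$. Hence $\zeta_b$, like $\zeta_a$, is a scalar.

Let $I_c$ be the $2M\times2$ embedding of channel $c$. Take $X=FB_\mu$ with $B_\mu=\frac12I_be_\mu^RI_a^\dagger$. Using $KI_a=I_a$ and $FI_b=SI_b$, we find for $q=S_{ab}$

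$$\operatorname{div}X=\frac{(2\Theta+\tau)Z_\mu-y_\mu}{2\sqrt\Theta},\qquad D_Xq=\frac{y\,e_\mu^RZ+\zeta_a\zeta_be_\mu}{8\Theta},\qquad D_X\overline q_\nu=-\tfrac12\delta_{\mu\nu}.$$

With $\partial_\mu=\partial/\partial Z_\mu$, Eq. (14) becomes the exact relation

$$\big\langle\overline\partial_\mu h-Z_\mu h\big\rangle=\frac1{4\Theta}\Big\langle2(\tau Z_\mu-y_\mu)h+\big(y\,e_\mu^RZ+\zeta_a\zeta_be_\mu\big)\cdot\partial h\Big\rangle . \tag{16}$$

It holds for locally Lipschitz $h(Z)$ that are smooth away from the origin. Indeed, $Z$ is a nonzero real analytic function of $U$, so $Z\ne0$ almost surely.

To prove a uniform limit, it suffices to consider sequences of models with $\Theta\to\infty$ and convergent $\overline T$. For plane waves $h$, Eq. (16) tends to the differential equation for the Gaussian characteristic function. Thus $Z$ converges in law, and with all moments, to the density $\pi^{-4}e^{-s}$, where $s=|Z|^2$. We denote this Gaussian average by $\mathbb E$.

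Next we show that

$$\langle\tau h\rangle\to0,\qquad \langle\zeta_a\zeta_bh\rangle\to0,\qquad \big\langle\big(y_\mu-(2-\overline T)Z_\mu\big)h\big\rangle\to0 \tag{17}$$

for every polynomially bounded $h(Z)$ that is continuous away from the origin. By the Cauchy–Schwarz inequality and the convergence of $Z$, it is enough to treat smooth $h$ of compact support.

For the first relation, take $X=F\gamma$. Then $\operatorname{div}X=(2\Theta+\tau)\tau-\operatorname{tr}F\gamma K=2\Theta\tau+O(1)$, while $D_Xh=O(\sqrt\Theta)$. Equation (14) gives the claim.

For the second, take $X=\frac12FI_aI_a^\dagger$ and the test function $\zeta_bh$. Here $\operatorname{div}X=\sqrt\Theta\,\zeta_a+O(1)$ and $D_X\overline q=0$. Both $D_Xq$ and $D_X(KF)_{bb}$ are sums of products of two blocks, each $O(\Theta^{-1/2})$ by Eq. (15). Hence $D_X(\zeta_bh)=O(\Theta^{-1/2})$, which gives the claim.

For the third, we first determine $\Pi=(F^\dagger\mathsf TF)_{bb}$. For a fixed $2\times2$ matrix $k$, take $X=\mathsf TFI_bkI_b^\dagger F^\dagger$ and put $d=\operatorname{tr}\big((\Pi-\overline T)k\big)$. Then

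$$\operatorname{div}X=\operatorname{tr}(\mathsf TK)\operatorname{tr}k-\operatorname{tr}(\Pi k)\operatorname{tr}K^\dagger+O(1)=-2\Theta d+O(1),$$

and $D_X\overline d=O(1)$. The test function $\overline d$ yields $\langle|d|^2\rangle=O(1/\Theta)$. Thus $\Pi-\overline T\to0$ in mean square.

Now take $X=F\gamma FB_\mu$. Since $(F^\dagger F\gamma F)_{bb}=(S^\dagger\gamma^2S)_{bb}=1-\Pi$, we have

$$\operatorname{div}X=\sqrt\Theta\,(y_\mu-Z_\mu)+O(1),\qquad D_Xq=O(1/\Theta),\qquad D_Xq^\dagger=-\tfrac12(1-\Pi)e_\mu^R .$$

Hence $\langle(y_\mu-Z_\mu)h\rangle=(1-\overline T)\langle\overline\partial_\mu h\rangle+o(1)$. By Eq. (16), $\langle\overline\partial_\mu h\rangle=\langle Z_\mu h\rangle+o(1)$. This completes the proof of Eq. (17).

### Moments of the polarization

Let $x=1-P^2=|Z\cdot Z|^2/s^2$ and $\mathcal L=\partial\cdot\overline\partial-Z\cdot\partial$. Direct differentiation gives $Z\cdot\partial x=\overline Z\cdot\overline\partial x=0$ and

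$$s\,\partial\cdot\overline\partial\,x^k=-\lambda_kx^k+4k^2x^{k-1},\qquad \lambda_k=2k(2k+3).$$

By triangularity there are monic polynomials $\varphi_k(x)$ of degree $k$ with

$$\mathcal L\big(u(s)\varphi_k\big)=\Big(su''+(4-s)u'-\frac{\lambda_k}su\Big)\varphi_k . \tag{18}$$

For $k\ge1$, $s^{2k}\varphi_k$ is a homogeneous harmonic polynomial, so $\varphi_k$ has zero mean on spheres. In particular $\varphi_1=x-2/5$, and

$$\Psi=s^2\big(\tfrac35-P^2\big)\quad\text{satisfies}\quad\mathcal L\Psi=-2\Psi .$$

Fix $k\ge1$. We solve $\mathcal Lg=\varphi_k$ with $g=u(s)\varphi_k$. The operator in Eq. (18) maps $u=s$ to $4-\lambda_k-s\le-6$. By the maximum principle, the solution on $[1/n,n]$ with zero boundary values lies between $-s/6$ and $0$. A subsequence converges as $n\to\infty$ to a solution on $(0,\infty)$ with $|u|\le s/6$.

After normalizing the leading coefficient, the equation has bounded coefficients in the variable $\ln s$ for $s\le1$, and in $s$ for $s\ge1$. Hence $|su'|+|s^2u''|=O(s)$ near zero, and $|u'|+|u''|=O(s)$ at infinity. The gradient of $g$ is therefore locally Lipschitz, and its second derivatives are polynomially bounded.

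Insert $h=\partial_\mu g$ in Eq. (16) and sum over $\mu$. With Eq. (17) and the quaternion identity $Ze_\mu^RZ=2Z_\mu Z-(Z\cdot Z)e_\mu$, we obtain

$$4\Theta\langle\varphi_k\rangle=(2-\overline T)\,\mathbb E\Big[-2Z\cdot\partial g+2\sum_{\mu\nu}Z_\mu Z_\nu\partial_\mu\partial_\nu g-(Z\cdot Z)\,\partial\cdot\partial g\Big]+o(1). \tag{19}$$

The first two terms are radial functions times $\varphi_k$ and average to zero. In the third we integrate by parts twice. We then use the symmetry of $\mathcal L$ on phase-invariant functions and $\mathbb Es^2=20$:

$$\begin{aligned}\mathbb E\big[(Z\cdot Z)\,\partial\cdot\partial g\big]&=\mathbb E\big[g\,(8-4s+s^2x)\big]=\mathbb E[g\Psi]\\&=-\tfrac12\mathbb E[\varphi_k\Psi]=-2\,\mathbb E\big[\varphi_k(3-5P^2)\big].\end{aligned} \tag{20}$$

The $\varphi_k$ span all polynomials, and $\mathbb E(3-5P^2)=0$. For every fixed polynomial $f$, we conclude that

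$$\boxed{\ \langle f(P^2)\rangle=\int_0^1dp\;3p^2f(p^2)\Big(1+\frac{2-\overline T}{2\Theta}\,(3-5p^2)\Big)+o(1/\Theta)\ } \tag{21}$$

as $\Theta\to\infty$, uniformly in $M$ and in all transmission coefficients.

This is our second main result. Since $2-\overline T\ge1$, no choice of channels removes the correction. For $0\le f\le1$ on $[0,1]$, we have $\Delta\ge\langle f(P^2)\rangle-\mathbb Ef(P^2)$. Taking for $f$ the Bernstein polynomials of the indicator of $[0,3/5]$, with the degree sent to infinity after $\Theta$, gives

$$\Delta\ge\frac{\kappa\,(2-\overline T)-o(1)}\Theta . \tag{22}$$

## V. Couplings of fastest transition

To attain the bound, we make all channels ideal except $a$. We use $T_a$ to remove the correction to the modulus of $S_{ab}$. Equation (2) becomes

$$S_{ab}=\sqrt{T_a}\;\frac{U_{ab}}{1-\gamma_a\alpha},\qquad \alpha=U_{aa}.$$

Let $n=2M-2$. The two rows of $(U_{ac})_{c\ne a}$ are orthogonal and have squared length $1-|\alpha|^2$. The CSE is invariant under $U\to VUV^R$ with $V\in\mathrm U(n)$ acting on the channels $c\neq a$. Hence $U_{ab}=\sqrt{1-|\alpha|^2}\,\Omega$, where $\Omega$ is a $2\times2$ corner of a Haar matrix of $\mathrm U(n)$, independent of $\alpha$.

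The density of $\Omega$ on contractions is proportional to $\det(1-\Omega^\dagger\Omega)^{n-4}$ [16]. The variable $\alpha$ is rotation invariant, and $|\alpha|^2$ has the law $\mathrm{Beta}(1,n)$ [17].

Put $Z=\sqrt{2n}\,\Omega$, so that $\Omega^\dagger\Omega$ has eigenvalues $s(1\pm P)/2n$. We expand the logarithm of the determinant for $s\le n^{1/4}$, and bound the unnormalized density by $e^{-s/2}$ elsewhere. The normalized density of $Z$ is

$$\frac{e^{-s}}{\pi^4}\Big(1+\frac1n\Big(\frac\Psi4-\frac25s^2+4s-8\Big)\Big)+o(1/n),$$

with the error measured in $L^1$.

The block $S_{ab}$ is a constant times $e^{\eta/2}Z$, up to a phase that does not affect the law. Here $\eta=\ln(1-|\alpha|^2)-\ln|1-\gamma_a\alpha|^2$, and

$$\langle\eta\rangle=-\frac1n,\qquad \langle\eta^2\rangle=\frac{2\gamma_a^2+o(1)}n,\qquad \langle|\eta|^3\rangle=O(n^{-3/2}).$$

The dilation $Z\to e^{\eta/2}Z$ acts isometrically on $L^1$. It maps $e^{-s}$ to

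$$e^{-s}\Big(1+\eta(s-4)+\tfrac12\eta^2(s^2-9s+16)\Big)+O(|\eta|^3),$$

and it changes the term of order $1/n$ by $O(|\eta|/n)$. After averaging over $\eta$, the radial term $s^2$ has coefficient $(\gamma_a^2-2/5)/n$. It vanishes for $T_a=3/5$.

For this value the remaining radial correction is $-3(s-4)/5n$. A deterministic dilation, which only adjusts the variance, removes it. We are left with the density

$$\frac{e^{-s}}{\pi^4}\Big(1+\frac\Psi{4n}\Big)+o(1/n). \tag{23}$$

Since $\mathbb E|\Psi|=16\kappa$, Eq. (23) gives $\Delta\le(2\kappa+o(1))/n=(\kappa+o(1))/\Theta$. Together with Eq. (22), this proves our third main result. With the infimum taken over all $M$ and $T_c$ in the GSE model,

$$\boxed{\ \lim_{\Xi_0\to\infty}\ \inf_{\Xi\ge\Xi_0}\ \Xi\,\Delta=\frac1{2\pi}\Big(\frac35\Big)^{5/2}.\ } \tag{24}$$

The limit is attained by $T_a=3/5$ and $T_c=1$ for all $c\neq a$.

## VI. Comparison with exact results

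Suppose that $T_c=T$ for all $c\ne a,b$, as in the simulations of Ref. [4]. By Eq. (5) we may take $T_a=T$ and $T_b=1$. Let $U'$ be $U$ without channel $b$, let $U_{\cdot b}$ and $U_{b\cdot}$ be the off-diagonal parts of column and row $b$, and put

$$f(z)=U_{bb}+zU_{b\cdot}(1-zU')^{-1}U_{\cdot b},\qquad r=\sqrt{1-T}.$$

Equation (2) gives $S_{bb}=f(r)$ and $\psi=\sqrt T(1-rU')^{-1}U_{\cdot b}$. Therefore

$$\rho=\frac{(1-r^2)\,|f'(r)|}{1-|f(r)|^2}. \tag{25}$$

The function $f=f_0$ is the Schur function of a CSE spectral measure. It obeys

$$f_k=\frac{\alpha_k+zf_{k+1}}{1+\overline\alpha_kzf_{k+1}},\qquad f_{M-1}=\alpha_{M-1}.$$

By the theorem of Killip and Nenciu [17], the $\alpha_k$ are independent and rotation invariant, with $|\alpha_k|^2\sim\mathrm{Beta}(1,2(M-1-k))$ for $k\le M-2$ and $|\alpha_{M-1}|=1$. Equations (7) and (25) thus give the polarization distribution of these systems at every $\Xi$.

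For ideal channels, $\rho=|\alpha_1|$, so $\langle\rho^2\rangle=1/(2M-3)$ and $\langle\rho^4\rangle=O(M^{-2})$. Expanding Eq. (7) reproduces Eq. (21), and so does integrating Eq. (23) over $s$. The three derivations agree.

The parameter $\overline T$ does not appear in the subleading terms of Ref. [4], where the exponent of the channel factor is kept only to first order in the $T_c$. This matters when $\overline T$ is not small. For ideal channels, the representation in Sec. V gives $\langle\sigma^2\rangle/\langle\sigma\rangle^2=2-1/M$ for the cross section $\sigma$ of one spin component. The moments of Ref. [4] give $2-2/M$ to this order. None of our proofs uses those coefficients.

## VII. Conclusion

For the full spin block in the symplectic Heidelberg model without direct reactions, the order $1/\Xi$ of the Ericson transition cannot be improved by any choice of transmission coefficients. The best constant in total variation is $(3/5)^{5/2}/2\pi$. The couplings of the observed channels can remove the leading correction to the modulus, but they cannot act on the polarization.

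For equivalent channels, the obstruction follows from unitarity and time-reversal invariance alone, so no change of the level statistics removes it. The Gaussian law is then a strict stochastic upper bound on the polarization at every $\Xi$. For inequivalent channels we have proved only the asymptotic statement (21). Whether the stochastic ordering holds there at all $\Xi$ remains open.
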